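# The sample complexity of the sparse meta-Gaussian information bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse meta-Gaussian information bottleneck selects features by compressing the latent variables of a Gaussian copula to a rate of $R$ nats. We determine how many observations are needed to find a nearly optimal compression, in the worst case over the copula. We consider a scalar relevance variable, a fixed accuracy and any fixed number $p\ge6$ of features. With known continuous margins, $O(R^3)$ observations suffice. With unknown continuous margins, the sample complexity is $e^{(1/2+o(1))R}$. If all variables share a known ordinal scale, it is $e^{(1+o(1))R}$, $e^{(2+o(1))R}$ or $\exp(\Theta(e^{2R}))$, depending on the symmetry of the cut points. The lower bounds hold for every estimator, and the upper bounds grow only logarithmically with $p$.

## 1. Introduction

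The information bottleneck (IB) of Tishby et al. (1999) compresses a variable $X$ while preserving information about a relevance variable $Y$. Chechik et al. (2005) solved the Gaussian case, and Rey & Roth (2012) extended the solution to continuous distributions with a Gaussian copula. Rey et al. (2014) turned this model into a feature selection method by requiring a diagonal projection. They also admitted ordinal margins, treating them as quantised Gaussian variables whose correlation matrix is inferred by the method of Hoff (2007). Once this matrix is known, the margins play no further role. In their simulations, the information curves learned from mixed data approach those learned from the latent variables.

How far can such an agreement be guaranteed? Finite-sample bounds for IB on finite alphabets (Shamir et al., 2010) do not concern latent variables, while results on copula estimation suggest that margins cost little. The correlation matrix can be estimated entrywise at the Gaussian rate from ranks (Liu et al., 2012) and, for correlations bounded away from $\pm1$, from binary data (Fan et al., 2017). Hoff et al. (2014) derive asymptotic information bounds for ranks, and Dirksen et al. (2022) give operator norm bounds for sign data.

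Mutual information, however, is sensitive to small eigenvalues. This is harmless for Gaussian data (Cai et al., 2015). For continuous copula data, the closest earlier work is that of Singh & Póczos (2017). They bound the error of a mutual information estimator in terms of the smallest eigenvalue, and they show that rank-based estimators have unbounded worst-case error as a correlation tends to one.

In this paper, we show that the rate constraint of sparse IB can replace any eigenvalue condition, at a price set by the margins. For scalar $Y$ and rate $R$, the worst-case number of observations is polynomial in $R$ for known continuous margins and exponential for unknown ones. For a shared, known ordinal scale it is exponential or doubly exponential. We classify all such scales and find the exact exponent in each exponential case. For comparison, inserting an entrywise error of order $n^{-1/2}$ into the objective gives a sample size of order $e^{4R}$. The correct exponents for ranks and signs are $1/2$ and $1$. They rest on a stability result for Gaussian orthant probabilities which is uniform over all covariance matrices.

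## 2. Sparse IB with latent variables

**Copula model.** Let $Z=(\bar X_1,\dots,\bar X_p,\bar Y)\sim\mathcal N(0,P)$, where $P$ is a positive definite correlation matrix and $P_x$ is its block for $\bar X$. We observe $n$ independent copies of the vector with entries $F_j^{-1}(\Phi(Z_j))$, where the $F_j$ are the marginal cdfs. An ordinal margin is described by a finite non-empty set $\Gamma\subset\mathbb R$ of *cuts*. The observed level tells us which of the resulting intervals contains $Z_j$.

**Sparse IB.** For $a\in\mathbb R_+^p$ and $A=\operatorname{diag}(a)$, the compression is $T_a=A^{1/2}\bar X+\xi$, with independent standard Gaussian noise $\xi$. Writing $|\cdot|$ for the determinant, we set

$$g(a)=\log|P_xA+I|=2I(\bar X;T_a),\qquad V(R)=\max\{I(T_a;\bar Y):g(a)\le2R\}.\tag{1}$$

This is the information curve of Rey et al. (2014), whose constraint level equals $2R$. As in their evaluation, both informations refer to the latent variables.

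**Sample complexity.** We call $a$ *$\varepsilon$-optimal* if

$$I(\bar X;T_a)\le R+\varepsilon\quad\text{and}\quad I(T_a;\bar Y)\ge V(R)-\varepsilon .$$

Let $N(R)$ be the least $n$ for which some measurable, possibly randomised estimator returns an $\varepsilon$-optimal vector with probability at least $2/3$, for every $P$ and all admissible margins.

**Gaussian boxes.** The centred Gaussian density $\phi_P$ with covariance $P$ satisfies, for $i\ne j$ (Plackett, 1954),

$$\partial\phi_P/\partial P_{ij}=\partial^2\phi_P/\partial z_i\partial z_j.\tag{2}$$

Let $P$ be a correlation matrix and $\phi_2(t,t';\rho)$ the standard bivariate normal density. By (2), the derivative of a box probability with respect to $P_{ij}$ is at most $4\max\phi_2(t,t';P_{ij})$ in absolute value. The maximum is over the finite corners of the box in coordinates $i,j$. Moreover, if $P_{ij}=\cos\zeta$ with $\zeta\in[0,\pi]$, then

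$$\Pr(Z_i\le t<Z_j)=H_t(\zeta):=\frac1{2\pi}\int_0^\zeta e^{-t^2/(1+\cos u)}\,du\le\frac{\zeta}{2\pi}.\tag{3}$$

## 3. Sample complexity

In the following theorem, the constants $c,C>0$, the $o(1)$ terms and the threshold for $R$ depend only on $\varepsilon$ and $\Gamma$.

**Theorem 3.1.** *Let $Y$ be scalar, $p\ge6$ and $0<\varepsilon\le1/2$. For all sufficiently large $R$:*

1. *If the margins are continuous and known, then $N(R)\le CR^3\log p$.*
2. *If the margins are continuous and unknown, then $ce^{R/2}\le N(R)\le e^{(1/2+o(1))R}\log p$.*

*Suppose instead that all $p+1$ margins are ordinal, with the same known set of cuts $\Gamma$.*

3. *If $0\in\Gamma$, then $ce^{R}\le N(R)\le e^{(1+o(1))R}\log p$.*
4. *If $0\notin\Gamma$ and $\Gamma\cap(-\Gamma)\ne\emptyset$, then $ce^{2R}\le N(R)\le CRe^{2R}\log p$.*
5. *If $\Gamma\cap(-\Gamma)=\emptyset$, then $\exp(ce^{2R})\le N(R)\le\exp(Ce^{2R})\log p$.*

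For fixed $p$, the largest rate that $n$ observations can support in cases 2–5 is therefore asymptotic to $2\log n$, $\log n$, $\frac12\log n$ and $\frac12\log\log n$, respectively. We prove the lower bounds through Lemmas 3.1 and 3.2. Lemmas 3.3 and 3.4 give the upper bounds in cases 1, 4 and 5, and Lemmas 3.5–3.9 give those in cases 2 and 3.

### 3.1. Lower bounds

Fix $b\ge3$, $d\in\{1,2\}$ and a unit vector $\alpha\in\mathbb R^d$ with non-zero entries. For small $\theta>0$, a *block* consists of the $d$ latent features $G=(G_1,\dots,G_d)$ and the feature

$$G_0=\sqrt{1-\theta^2-\sigma^2}\;\alpha^TG+\theta\bar Y+\sigma G_*,\tag{4}$$

where $G_1,\dots,G_d,G_*,\bar Y$ are independent standard Gaussians. We take two blocks which share only $\bar Y$, and we let all remaining features be independent noise. For $k=1,2$, the model $P^{(k)}$ has $\sigma=\theta/b$ in block $k$ and $\sigma=b\theta$ in the other block.

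Given $a$, let $u_k=\prod_{j=1}^d(1+a_j)$, where the product is over the weights of $G_1,\dots,G_d$ in block $k$.

**Lemma 3.1 (Two incompatible models).** *Define $\theta$ by $3(1+b^2)(2b^2/\theta^2)^d=e^{2R}$, and let $R$ be large. Under $P^{(k)}$, we have $V(R)\ge\frac12\log(1+b^2/3)$, whereas every $a$ with $I(\bar X;T_a)\le3R/2$ and $u_k\le u_{3-k}$ satisfies $I(T_a;\bar Y)\le b^{-2}$.*

*Proof.* Within a block, the variance of $G_0$ given $\bar Y$ and the compression of $G$ is

$$v=\sigma^2+(1-\theta^2-\sigma^2)\sum_{j=1}^d\frac{\alpha_j^2}{1+a_j}.$$

The signal-to-noise ratio of the block is $\mathrm{snr}=a_0\theta^2/(1+a_0v)\le\theta^2/v$. Since the blocks are independent given $\bar Y$,

$$2I(T_a;\bar Y)=\log(1+\mathrm{snr}_1+\mathrm{snr}_2),\qquad g(a)\ge2I(T_a;\bar Y)+\sum_{\text{blocks}}\log\big(u(1+a_0v)\big),$$

with equality if the noise features have weight zero.

Give weight $b^2/\theta^2$ to each feature of block $k$, and zero to all others. Then $1\le a_0v\le2$, so $b^2/3\le\mathrm{snr}_k\le b^2$ and $g(a)\le2R$. This proves the first claim.

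For the second, $u_k^2\le u_1u_2\le e^{3R}$. Hence $1+a_j\le e^{3R/(2d)}$ for some $j\ge1$ in block $k$, which gives $\mathrm{snr}_k=O(e^{-R/(2d)})\le b^{-2}$. The other block has $\mathrm{snr}\le\theta^2/\sigma^2=b^{-2}$. □

**Lemma 3.2 (Indistinguishability).** *Fix $b$. In cases 2, 3, 4 and 5, take $d=1,1,2,1$ and suppose, respectively, that*

$$n\le c\theta^{-1/2},\qquad n\le c\theta^{-1},\qquad n\le c\theta^{-4},\qquad n\le\exp(c\theta^{-2}).$$

*For a suitable $\alpha$ and small enough $c,\theta>0$, every test admits margins of the given type for which its acceptance probabilities under $P^{(1)}$ and $P^{(2)}$ differ by at most $1/4$.*

*Proof.* *Case 3.* Take $\alpha=1$. The angle between $G_0$ and $G_1$ is $O(\theta)$. By (3), replacing $G_0$ by $G_1$ in both blocks changes the observed sample with probability $O(n\theta)$. After this replacement the two models coincide.

*Case 2.* Take $\alpha=1$ and apply (3), with $t=0$, to differences of two observations. The same replacement changes the ranks with probability $O(n^2\theta)$, so the two laws of the rank matrix are within $1/5$ in total variation. This step quantifies the observation of Singh & Póczos (2017). We pass to arbitrary tests by a Ramsey argument of the kind used by Moran et al. (1985).

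Given a set of $n(p+1)$ positive integers, assign the $n$ smallest to the first column, the next $n$ to the second, and so on. For each possible rank matrix, arrange the integers accordingly and add independent uniform $[0,1]$ noise. Record the acceptance probability of the test, rounded to a multiple of $1/100$. This colours the sets with finitely many colours. By Ramsey's theorem, some infinite set of integers has all its subsets of size $n(p+1)$ in one colour.

Assign the first $L$ elements of this infinite set to the first column, the next $L$ to the second, and so on. Let each margin be uniform on the union of the intervals $[h,h+1)$, with $h$ ranging over its integers. An observed entry has fractional part $\{L\Phi(Z_j)\}$, and its integer part is an increasing function of $\lfloor L\Phi(Z_j)\rfloor$.

The sample of the variables $\Phi(Z_j)$ has a density. Averaging this density over a grid of side $1/L$ changes it by $o(1)$ in $L^1$ as $L\to\infty$. After averaging, the fractional parts are independent, uniform and independent of the integer parts. Ties between integer parts have probability $o(1)$. The acceptance probability is therefore within $1/100+o(1)$ of the expectation of a fixed $[0,1]$-valued function of the ranks. A large $L$ proves the claim.

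In the remaining two cases we may ignore the noise features, which leaves a bounded number of cells. The matrices $P^{(1)}$ and $P^{(2)}$ differ only in the entries $\operatorname{corr}(G_0,G_j)$ within blocks, and only by $O(\theta^2)$. We apply (2) along the segment joining them.

*Case 5.* Take $\alpha=-1$. The varying correlations $\rho$ have $1+\rho$ of order $\theta^2$, and

$$\phi_2(t,t';\rho)\le\frac{1}{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{(t+t')^2}{4(1+\rho)}\Big).$$

Since $t+t'\ne0$ for all $t,t'\in\Gamma$, the laws of one observation are within $\exp(-\Omega(\theta^{-2}))$ in total variation.

*Case 4.* Choose $\alpha_1,\alpha_2>0$ such that $\alpha_1t+\alpha_2t'\notin\Gamma$ for all $t,t'\in\Gamma$. Because $0\notin\Gamma$, this excludes only finitely many unit vectors.

Fix the levels of $G_1$ and $G_2$. The range of $\alpha^TG$ is then an interval whose endpoints are not cuts. It either overlaps a given level interval of $G_0$ in an open set, or lies at positive distance from it. A cell with overlap in both blocks has probability bounded below as $\theta\to0$. Any other cell forces $G_0-\alpha^TG$ away from zero in some block, so it has probability $\exp(-\Omega(\theta^{-2}))$ under both models.

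The varying correlations stay away from $\pm1$, so all cell probabilities differ by $O(\theta^2)$. The squared Hellinger distance is thus $O(\theta^4)$, and the total variation distance for $n$ observations is $O(\sqrt n\,\theta^2)$. □

Apply Lemma 3.2 to the test which checks whether the output of an estimator has $u_1>u_2$. Under one of the models $P^{(k)}$, the event $u_k\le u_{3-k}$ has probability at least $3/8$. For $b=3$, Lemma 3.1 shows that the output is then not $\varepsilon$-optimal, since $\log2-1/9>1/2$. As $\theta$ has order $e^{-R/d}$, the four lower bounds follow.

Taking $b$ large changes only the constants and gives a stronger failure. With probability at least $3/8$, the estimator then exceeds its rate by half or retains arbitrarily little information, although arbitrarily much is available. The same models show that the diagonal restriction is what keeps $N(R)$ finite.

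**Proposition 3.1 (Full projections).** *Allow all compressions $T=\tilde A\bar X+\xi$ with $\tilde A\in\mathbb R^{p\times p}$ in the definitions of $V$ and $N$. Then $N(R)=\infty$ in cases 2–5, for every $R>\varepsilon$.*

*Proof.* A full projection can extract $\bar Y+G_*/b$ and retain at least $R-e^{2R}/(2b^2)$ nats at rate $R$. Now let $\tilde A$ have rate at most $R+\varepsilon$ under both models. By (4), each of the two columns which multiply a feature $G_0$ has norm at most $e^{R+\varepsilon}/(b\theta)$. Hence $I(T;\bar Y)\le2e^{2R+2\varepsilon}/b^2$.

For large $b$, no matrix is therefore $\varepsilon$-optimal under both models. A successful estimator would yield a test whose acceptance probabilities differ by at least $1/3$. This contradicts Lemma 3.2 as $\theta\to0$. □

### 3.2. Upper bounds

We now allow a weight on $\bar Y$ as well and write $g(a)=\log|PA+I|$ for $a\in\mathbb R_+^{p+1}$. Primes refer to a second matrix $P'$. Set $\kappa=2R+2$ and $\varepsilon_1=\varepsilon/10$.

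A data-dependent set $\mathcal C$ of positive definite correlation matrices is *adequate* if it contains the true matrix with probability at least $2/3$, and any two members satisfy

$$g'(a)\le g(a)+\varepsilon_1\quad\text{whenever }g(a)\le\kappa.\tag{5}$$

By symmetry, $|g-g'|\le\varepsilon_1$ whenever $\min(g,g')\le\kappa$. We define all our sets by strict inequalities, so that they are open.

> **Algorithm 1** Estimation of a sparse compression
> 1. Compute an adequate set $\mathcal C$, using Lemma 3.4 or Lemma 3.9.
> 2. If $\mathcal C$ is empty, return $0$. Otherwise, let $P'$ be its first rational member in a fixed enumeration.
> 3. Return a solution $\hat a$ of (1) for the matrix $P'$, under the constraint $g'(a)\le2R+\varepsilon_1$.

**Lemma 3.3 (Plug-in).** *If an adequate set contains the true matrix, then $\hat a$ is $\varepsilon$-optimal.*

*Proof.* Let $a\in\mathbb R_+^p$ satisfy $g(a)\le2R+1$, and put $v=\operatorname{Var}(\bar Y\mid T_a)=e^{-2I(T_a;\bar Y)}$. A weight $t$ on $\bar Y$ increases $g$ by $\log(1+tv)$. Comparing $g$ and $g'$ at $t=0$ and at $t=1/v$ gives $|\log(1+v'/v)-\log2|\le2\varepsilon_1$. Thus $|\log(v'/v)|\le5\varepsilon_1$, and the two values of $I(T_a;\bar Y)$ differ by at most $\varepsilon/4$.

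Finally, $g(\hat a)\le2R+2\varepsilon_1$, and the true optimum is feasible in step 3. The loss in information is at most $\varepsilon/2$. □

**Lemma 3.4 (Cases 1, 4 and 5).** *In these cases, adequate sets exist with the sample sizes of Theorem 3.1.*

*Proof.* We use the expansion $e^{g(a)}=\sum_U|P_U|\prod_{i\in U}a_i$, where $P_U$ is the principal submatrix on $U$.

*Case 1.* The latent sample can be recovered. Let $\hat P$ be its second moment matrix. By Bartlett's decomposition, $|\hat P_U|/|P_U|$ is a product of variables $\chi^2_{n-j}/n$ with $0\le j<\#U$. For $n\ge Ck^3\log p$, the chi-squared tail bound and a union bound place all factors within $e^{\pm\varepsilon_1/(4k)}$, for all $\#U\le k$, with probability at least $2/3$. Let $\mathcal C$ consist of the matrices whose principal minors of order at most $k$ are within a factor $e^{\varepsilon_1/4}$ of those of $\hat P$.

The terms of the expansion with $\#U>k$ sum to at most $2^{-k}e^{g(2a)}\le2^{-k}e^{2g(a)}$. For a suitable $k=O(R)$, any two members thus satisfy $g'\ge g-\varepsilon_1$ whenever $g\le\kappa+1$. If (5) failed at $a$, we could choose $t\le1$ with $g'(ta)=\min(g'(a),\kappa+1)>g(ta)+\varepsilon_1$. This contradicts the preceding bound with the two matrices exchanged.

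For the other cases, put $\Sigma=A^{1/2}PA^{1/2}$. Since $\Sigma'-\Sigma$ has trace zero, concavity of the log-determinant gives

$$g'-g\le\operatorname{tr}[(I+\Sigma)^{-1}(\Sigma'-\Sigma)]\le\|\Sigma(I+\Sigma)^{-1}\|_F\,\|\Sigma'-\Sigma\|_F.\tag{6}$$

*Case 4.* Let $\pm t\in\Gamma$ and $P_{ij}=\cos\zeta_{ij}$. Both $H_t(\zeta_{ij})$ and $H_t(\pi-\zeta_{ij})$ are probabilities of observable events. Their difference has derivative at least $e^{-t^2}/(2\pi)$ in $\zeta_{ij}$. By Hoeffding's inequality, $O(\gamma^{-2}\log p)$ observations yield a confidence set whose members agree in all angles to within $\gamma$.

Then $|P_{ij}-P'_{ij}|\le\gamma\sin\zeta_{ij}+\gamma^2/2$. The expansion gives $\sum_ia_i\le e^g$ and $\sum_{i,j}a_ia_j\sin^2\zeta_{ij}\le2e^g$. Since $\|\Sigma(I+\Sigma)^{-1}\|_F^2\le g$, the right side of (6) is at most

$$\sqrt\kappa\,\big(\sqrt2\,\gamma e^{\kappa/2}+\gamma^2e^\kappa/2\big).$$

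It suffices to take $\gamma=\frac12\varepsilon_1\kappa^{-1/2}e^{-\kappa/2}$.

*Case 5.* Let $\lambda$ be the largest eigenvalue of $\Sigma$, and put $y=g-\log(1+\lambda)$. Then $\operatorname{tr}[\Sigma(I+\Sigma)^{-1}]\le1+y$ and $\operatorname{tr}\Sigma\le(1+\lambda)(1+y)$. As $(1+y)^2\le2e^y$, inequality (6) gives

$$g'-g\le2e^g\max_{i,j}|P_{ij}-P'_{ij}|.$$

Put $\gamma=\varepsilon_1e^{-\kappa}/6$ and fix $t\in\Gamma$. The derivative of $\Pr(Z_i\le t,Z_j\le t)$ in $P_{ij}$ is at least $e^{-t^2/(1+P_{ij})}/(2\pi)$. Correlations more than $3\gamma$ apart therefore give probabilities at least $\gamma e^{-t^2/\gamma}/(2\pi)$ apart. Hoeffding's inequality completes the proof. □

### 3.3. Inference from sign patterns

In cases 2 and 3 we use the joint signs of a bounded number of coordinates. Throughout this subsection, $m$ bounds that number. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and the meaning of "small", depend only on $m$.

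Let $\Psi$ and $\Psi'$ be positive definite covariance matrices with the same diagonal. For $\#U\le m$, let $K^U=\Psi_U^{-1}$, and let $C^U$ be $K^U$ rescaled to unit diagonal. We write $U+i$ and $U-i$ for adding and removing an index. The cofactor and Jacobi identities give

$$|C^U|=\frac{|\Psi_U|^{\#U-1}}{\prod_{k\in U}|\Psi_{U-k}|},\qquad1-(C^U_{ij})^2=\frac{|\Psi_U|\,|\Psi_{U-i-j}|}{|\Psi_{U-i}|\,|\Psi_{U-j}|}.\tag{7}$$

The probability of the orthant $O_s$ with signs $s\in\{\pm1\}^U$ is unchanged by rescaling coordinates. It equals

$$\pi_{U,s}=|C^U|^{1/2}J_s(C^U),\qquad J_s(K):=(2\pi)^{-\#U/2}\int_{O_s}e^{-x^TKx/2}\,dx .$$

For a correlation matrix $C$, the bound $C\preceq mI$ gives $J_s(C)\gtrsim1$ for every $s$. Following Bang (1951), choose $s$ to maximise $s^TCs$. Flipping one sign shows that $s_k(Cs)_k\ge1$ for all $k$. For $x\in O_s$, the Cauchy–Schwarz inequality then gives $\|x\|_1^2\le(x^TCs)^2\le m^2x^TCx$. We call this orthant *central*. It has $J_s(C)\lesssim1$, and hence

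$$\min_s\pi_{U,s}\asymp|C^U|^{1/2}.\tag{8}$$

Moreover, suppose that $x^TKx\gtrsim\|x\|^2$ on $O_s$ and that $\|K-K'\|$ is small. Comparing $K'$ with multiples of $K$ on $O_s$ gives

$$J_s(K')=\big(1+O(\|K-K'\|)\big)J_s(K).\tag{9}$$

We say that $\Psi,\Psi'$ are *$\eta$-matched on $U$* if, for every $W\subseteq U$, both $\log(|\Psi'_W|/|\Psi_W|)$ and all entries of $C^W-C'^W$ have absolute value at most $\eta$.

**Lemma 3.5 (One more correlation).** *Let $U=W+i+j$ have at most $m$ elements, and let $\rho,\rho'$ be the partial correlations of $i$ and $j$ given $W$. For $|r|<1$, let $K_r$ be the precision matrix of the Gaussian law which agrees with $\Psi$ on $W+i$ and on $W+j$ and has partial correlation $r$. Put $\nu^2=|K_0|/\prod_k(K_0)_{kk}$.*

*Let $0<\eta\le1$. Suppose that $\Psi,\Psi'$ are $\eta$-matched on $W+i$ and on $W+j$, and that $|\pi_{U,s}-\pi'_{U,s}|\le\eta(\pi_{U,s}+\nu)$ for all $s$. Then*

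$$|\rho-\rho'|\,\gamma^m\lesssim\eta,\qquad\text{where }\gamma=1-|\rho+\rho'|/2.$$

*Proof.* Since $|\rho-\rho'|\le2\gamma$, we may assume that $\eta/\gamma$ is small. Rescale both laws by the same diagonal matrix so that $K_0$ has unit diagonal. Let $v_i$ be the coefficient vector of the standardised residual of coordinate $i$ given $W$, and define $v_j$ likewise. Padding with zeros, we have

$$K_r=K^W+\frac{v_iv_i^T+v_jv_j^T-r(v_iv_j^T+v_jv_i^T)}{1-r^2}.\tag{10}$$

Thus $K_0/2\preceq K_r\preceq K_0/(1-|r|)$ and $|K_r|=\nu^2/(1-r^2)$.

The matrices $K^W$, $K^{W+i}$ and $K^{W+j}$ have diagonal entries at most one, and $(v_i)_k=C^{W+i}_{ik}(K^{W+i}_{kk})^{1/2}$. Hence $K^W,v_i,v_j$ are bounded and lie within $O(\eta)$ of their primed versions. Also $|K'_r|/|K_r|=1+O(\eta)$, because $|K_0|=|\Psi_W|/(|\Psi_{W+i}||\Psi_{W+j}|)$.

Let $s$ be central for $K_0$, and let $q(r),\tilde q(r)$ be the probabilities of $O_s$ under the precision matrices $K_r,K'_r$. Only the $(i,j)$ covariance varies with $r$, and for $K_r$ its derivative is one. By (2),

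$$s_is_j\frac{dq}{dr}=(2\pi)^{-\#U/2}|K_r|^{1/2}\int_{O_{s_W}}e^{-x^T(K_r)_Wx/2}\,dx>0.$$

In the same way, $\tilde q$ is monotone in the same direction.

Let $r_1,r_2$ be the endpoints of the middle third of the interval between $\rho$ and $\rho'$, with $r_1$ nearer to $\rho$. On this third, $1-|r|\ge2\gamma/3$. The bounds on $K_r$ and (9) therefore give

$$|dq/dr|\gtrsim\nu\gamma^{(m-2)/2},\qquad q\lesssim\nu\gamma^{-1/2},\qquad\tilde q=(1+O(\eta/\gamma))\,q.$$

If $q$ increases from $\rho$ towards $\rho'$, then

$$\tilde q(r_2)\le\tilde q(\rho')\le(1+\eta)q(\rho)+\eta\nu\le(1+\eta)q(r_1)+\eta\nu.$$

If it decreases, we obtain $\tilde q(r_2)\ge(1-\eta)q(r_1)-\eta\nu$ instead. In both cases $|q(r_2)-q(r_1)|\lesssim\eta\nu\gamma^{-3/2}$. The derivative bound now yields $|\rho-\rho'|\gamma^{(m+1)/2}\lesssim\eta$, which implies the claim. □

**Lemma 3.6 (Relative stability).** *Let $\#U\le m$ and let $\eta$ be small. If $|\pi_{U,s}-\pi'_{U,s}|\le\eta\,\pi_{U,s}$ for all $s$, then $\Psi,\Psi'$ are $O(\eta)$-matched on $U$.*

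*Proof.* We use induction on $\#U$, the case $\#U\le1$ being trivial. The hypothesis passes to subsets by summation, so all proper subsets are $O(\eta)$-matched. Write $C=C^U$ and $\Delta=\log(|\Psi'_U|/|\Psi_U|)$. By (7),

$$\frac{|C'|}{|C|}=e^{(\#U-1)\Delta+O(\eta)},\qquad\frac{1-C_{ij}'^2}{1-C_{ij}^2}=e^{\Delta+O(\eta)}\quad(i\ne j).\tag{11}$$

By (8), $|C'|\asymp|C|$, so $\Delta=O(1)$. Let $\gamma_0$ be a small constant, chosen below.

Suppose first that $1-C_{ij}^2\le\gamma_0$ for all pairs. The implicit constants in this case do not depend on $\gamma_0$. By (11), $1-C_{ij}'^2\lesssim\gamma_0$. After flipping the same coordinates in both laws, all entries of $C$ are positive. Then $x^TCx\ge\|x\|^2$ on the positive orthant, and the hypothesis gives $J_+(C')\asymp J_+(C)\le1$.

If some $C'_{ij}$ were negative, then $x^TC'x=O(1)$ on the set

$$\{t(e_i+e_j)+y:\ 0\le t\le\gamma_0^{-1/2},\ y\in[0,1]^U\}.$$

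This would give $J_+(C')\gtrsim\gamma_0^{-1/2}$, which is impossible for small $\gamma_0$. All entries of $C'$ are thus positive, and (11) implies $\|C-C'\|\lesssim\gamma_0(|\Delta|+\eta)$. Using (9) and (11),

$$O(\eta)=\log\frac{\pi'_{U,+}}{\pi_{U,+}}=\frac{\#U-1}2\Delta+O(\eta)+O(\gamma_0|\Delta|).$$

We fix $\gamma_0$ small enough to absorb the last term. Then $\Delta$ and $\|C-C'\|$ are $O(\eta)$.

Otherwise, $\rho=-C_{ij}$ satisfies $1-\rho^2>\gamma_0$ for some pair. Lemma 3.5 applies with $\gamma\ge(1-|\rho|)/2\ge\gamma_0/4$ and gives $|\rho-\rho'|\lesssim\eta$. By (11), $\Delta=O(\eta)$. In the scaling of that lemma, $K^U=K_\rho$ is bounded and has diagonal at least $1/2$. By (10), it is within $O(\eta)$ of $K'_{\rho'}$. Hence $\|C-C'\|\lesssim\eta$. □

Very rare patterns cannot be estimated with small relative error. The next lemma shows that they can be neglected. A minor is *almost principal* if its row and column sets have the form $W+i$ and $W+j$.

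**Lemma 3.7 (Minors).** *Suppose that all principal minors of $\Psi$ are at most $D$, where $D\ge1$. Let $\omega$ be small, $\eta\le\omega^{m+1}$ and $\tau\le\omega^mD^{-1/2}$. Assume that*

$$|\pi_{U,s}-\pi'_{U,s}|\le\eta(\pi_{U,s}+\tau)\quad\text{for all }\#U\le m\text{ and all }s.\tag{12}$$

*Then corresponding principal and almost principal minors of $\Psi,\Psi'$ involving at most $m$ indices differ by $O(\sqrt\omega\,D)$.*

*Proof.* We show by induction on $\#U$ that $|\Psi_U|$ and $|\Psi'_U|$ differ by at most $\omega D$, and that $U$ is $O(\eta)$-matched if either is at least $\omega D$. If both are smaller than $\omega D$, there is nothing to prove.

Otherwise, all proper principal minors of both matrices are at most $2D$. By (7) and (8), all orthants of one of the two laws have probability $\gtrsim\omega^{m/2}D^{-1/2}$, and so at least $3\tau$. Whichever law this is, (12) gives $\pi_{U,s}\ge\tau$, and hence $|\pi_{U,s}-\pi'_{U,s}|\le2\eta\pi_{U,s}$. By Lemma 3.6, $U$ is $O(\eta)$-matched and the minors differ by $O(\eta D)\le\omega D$.

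Up to sign, an almost principal minor equals $\rho\,(|\Psi_{W+i}||\Psi_{W+j}|)^{1/2}$, with $\rho$ as in Lemma 3.5. If one of these two determinants is below $\omega D$, the minor is $O(\sqrt\omega D)$ for both matrices. Otherwise, $W+i$ and $W+j$ are $O(\eta)$-matched, and $(K_0)_{kk}\le K^{W+i}_{kk}+K^{W+j}_{kk}\le2/\omega$ for $k\in W$. Therefore

$$\nu^2=\frac{|K^W|}{\prod_{k\in W}(K_0)_{kk}}\ge\frac{(\omega/2)^m}{D}\ge\tau^2.$$

Lemma 3.5 and $\gamma\ge|\rho-\rho'|/2$ give $|\rho-\rho'|\lesssim\eta^{1/(m+1)}\le\omega$. □

**Lemma 3.8 (From sign patterns to rates).** *Fix $0<\delta<1$ and $m=\lceil6e^{30/\delta}\rceil$. If $P,P'$ satisfy (12) with $\eta=e^{-\delta\kappa}$ and $\tau=e^{-(1/2+\delta)\kappa}$, then they satisfy (5), provided $\kappa$ is large in terms of $\delta$ and $\varepsilon$.*

*Proof.* Fix $a$ with $g(a)\le\kappa$, and let $T=A^{1/2}Z+\xi$ and $\Sigma=A^{1/2}PA^{1/2}$. Put $\ell_i=\operatorname{Var}(Z_i\mid T)$, and let $\Omega$ be the covariance of the variables $Z_i/\sqrt{\ell_i}$. Their conditional variances equal one. Hadamard's inequality and the formula $\operatorname{Cov}(Z\mid T)=(P^{-1}+A)^{-1}$ give

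$$\log|\Omega_U|\le2I(Z_U;T)\le\kappa\ \text{ for every }U,\qquad\sum_ia_i\ell_i=\operatorname{tr}[\Sigma(I+\Sigma)^{-1}]\le\kappa.$$

We first choose a scale and a set of pivots, using the maximal volume principle (Goreinov & Tyrtyshnikov, 2001). For $x\ge0$, let $S(x)$ maximise $\log|\Omega_U|-x\,\#U$ over all $U$, and put $r(x)=\#S(x)$. The maximum is piecewise linear in $x$, lies in $[0,\kappa]$ and has slope $-r(x)$ almost everywhere. Thus $\int_0^\infty r(x)\,dx\le\kappa$.

Let $x_1=\delta\kappa/60$ and $x_0=e^{-30/\delta}x_1$. Some $x\in[x_0,x_1]$ satisfies

$$(r(x)+3)\,x\le\delta\kappa/10.\tag{13}$$

Otherwise $r(x)\ge\delta\kappa/(20x)$ on this interval, and its integral would be at least $3\kappa/2$. Fix such an $x$, and write $S,r$ for $S(x),r(x)$. Then $r+3\le m$.

Put $\Psi=e^{-x}\Omega$, and obtain $\Psi'$ from $P'$ by the same rescaling. The largest principal minor of $\Psi$ is $D=|\Psi_S|\in[1,e^\kappa]$. By (13), Lemma 3.7 applies with $r+2$ in place of $m$ and $\omega=e^{-10x}$. Consider the three matrices

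$$\Psi_S^{-1},\qquad B=\Psi_{\cdot,S}\Psi_S^{-1},\qquad E_0=\Psi-B\Psi_SB^T.$$

Each entry is either identically $0$ or $1$, or, up to sign, a principal or almost principal minor on at most $r+2$ indices divided by $|\Psi_S|$. All entries are therefore bounded by one and lie within $O(\sqrt\omega)$ of their primed versions.

Let $\Lambda=\operatorname{diag}(e^xa_i\ell_i)$ and $w=1+\operatorname{tr}\Lambda$. For large $\kappa$, we have $w\le1+\kappa e^x\le e^{2x}$. With $L=\Lambda^{1/2}B$ and $E=\Lambda^{1/2}E_0\Lambda^{1/2}$, we have $\Sigma=L\Psi_SL^T+E$. Hence

$$g(a)=\log|\Psi_S|+\log|I+E|+\log|M|,\qquad M=\Psi_S^{-1}+L^T(I+E)^{-1}L,\tag{14}$$

and the same identity holds with primes. The entrywise bounds give

$$\|E\|_F,\ \|L\|_F^2\lesssim w,\qquad\|E'-E\|_F,\ |\operatorname{tr}(E'-E)|\lesssim w\sqrt\omega,\qquad\|L'-L\|_F\lesssim\sqrt{w\omega}.$$

It follows that $\|M'-M\|\lesssim w^2\sqrt\omega$.

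The first term of (14) changes by $O(\sqrt\omega)$. By concavity, the second increases by at most $|\operatorname{tr}(E'-E)|+\|E\|_F\|E'-E\|_F$. For the third, note that $M^{-1}$ is the conditional covariance of the rescaled pivots given $T$. Its trace is $re^{-x}$, so this term increases by at most $r\|M'-M\|$. Altogether,

$$g'(a)-g(a)\lesssim w^2\sqrt\omega\le e^{-x_0},$$

which tends to zero as $\kappa\to\infty$, uniformly in $p$. □

**Lemma 3.9 (Cases 2 and 3).** *With $m,\eta,\tau$ as in Lemma 3.8, adequate sets exist for $n=O(\eta^{-2}\tau^{-1/2}\log p)$ in case 2 and for $n=O(\eta^{-2}\tau^{-1}\log p)$ in case 3.*

*Proof.* We first construct, for each $q=\pi_{U,s}$, an unbiased estimate with variance at most $\eta^2(q+\tau)^2/64$. In case 3 the signs of $Z$ are observed. The empirical frequency in a batch of size $n_0$ has variance at most $q/n_0$, so $n_0=O(\eta^{-2}\tau^{-1})$ suffices.

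In case 2 we observe the signs of the difference of any two latent observations, and this difference has law $\mathcal N(0,2P)$. Take two groups of size $n_0$, and average the indicator of the pattern over all $n_0^2$ pairs between them. After whitening, the event is $z-z'\in\mathcal K$, for a cone $\mathcal K$ of Gaussian measure $q$. Polar coordinates for $z-z'$ give

$$\Pr(z-z'\in\mathcal K\mid z)\lesssim q\int_0^\infty t^{\#U-1}e^{-(t-\|z\|)^2/2}\,dt\lesssim q\,(1+\|z\|)^m,$$

and likewise given $z'$. Two indicators sharing one observation thus have covariance $O(q^2)$. The variance of the average is $O(q^2/n_0+q/n_0^2)$, so $n_0=O(\eta^{-2}\tau^{-1/2})$ suffices.

Let $\hat\pi_{U,s}$ be the median over $O(\log p)$ independent batches. By Chebyshev's inequality, Hoeffding's inequality and a union bound, the true matrix satisfies

$$|\hat\pi_{U,s}-\pi_{U,s}|<\tfrac\eta4(\pi_{U,s}+\tau)\quad\text{for all }\#U\le m\text{ and all }s$$

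with probability at least $2/3$. Let $\mathcal C$ be the set of matrices satisfying these inequalities. Any two members satisfy (12), so Lemma 3.8 shows that $\mathcal C$ is adequate. □

The two sample sizes are $O(e^{(1/2+5\delta)R}\log p)$ and $O(e^{(1+6\delta)R}\log p)$. Since $\delta$ is arbitrary, this completes the proof of Theorem 3.1.

## 4. Examples

**Shared scales.** For fixed $p\ge6$ and scalar $Y$, Theorem 3.1 classifies the usual ordinal margins as follows.

| Known margin of all variables | $N(R)$ |
|---|---|
| Median split or quartiles | $e^{(1+o(1))R}$ |
| Tertiles or quintiles | $e^{(2+o(1))R}$ |
| $\mathrm{Binomial}(2k,1/2)$, for fixed $k\ge1$ | $e^{(2+o(1))R}$ |
| Binary with prevalence other than $1/2$ | $\exp(\Theta(e^{2R}))$ |

More levels need not help. In the worst case, three equally likely levels require essentially the square of the sample size needed for two.

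**Mixed scales.** The simulations of Rey et al. (2014) include both $\mathrm{Binomial}(2,1/2)$ and $\mathrm{Binomial}(10,1/2)$ margins. Each scale alone falls under case 4, but the two have no cut in common. Give the first scale to $G_1$ and the second to $G_0$ in each block, take $\alpha=1$, and let $Y$ be ordinal. The proof of case 5 in Lemma 3.2 then applies with $(t-t')^2/(1-\rho)$ in place of $(t+t')^2/(1+\rho)$. Two features of each type therefore suffice to force $N(R)\ge\exp(ce^{2R})$.

This does not contradict those simulations, which use correlation matrices obtained from a Wishart distribution. It shows that no inference method can guarantee such performance for all copulas at comparable sample sizes as the rate grows. The hard instances are nearly singular, but in the doubly exponential cases their correlations need only come within order $1/\log n$ of $\pm1$.

## 5. Conclusion

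The margins drop out of the sparse meta-Gaussian IB problem, yet they decide whether learning its solution takes polynomially, exponentially or doubly exponentially many observations in the rate. For a scalar relevance variable, we have obtained matching growth rates for unknown continuous margins and for every shared, known ordinal scale. In these settings the diagonal restriction is essential, since no finite sample gives a uniform guarantee for full projections once $R>\varepsilon$. Our upper bounds are statistical: we do not claim that Algorithm 1 is computationally efficient, or that the rank likelihood sampler attains them. The exponents for a multivariate relevance variable remain open.

## References

Bang, T. A solution of the "plank problem". *Proceedings of the American Mathematical Society*, 2(6):990–993, 1951.

Cai, T. T., Liang, T., and Zhou, H. H. Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. *Journal of Multivariate Analysis*, 137:161–172, 2015.

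Chechik, G., Globerson, A., Tishby, N., and Weiss, Y. Information bottleneck for Gaussian variables. *Journal of Machine Learning Research*, 6:165–188, 2005.

Dirksen, S., Maly, J., and Rauhut, H. Covariance estimation under one-bit quantization. *Annals of Statistics*, 50(6):3538–3562, 2022.

Fan, J., Liu, H., Ning, Y., and Zou, H. High dimensional semiparametric latent graphical model for mixed data. *Journal of the Royal Statistical Society B*, 79(2):405–421, 2017.

Goreinov, S. A. and Tyrtyshnikov, E. E. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280:47–51, 2001.

Hoff, P. D. Extending the rank likelihood for semiparametric copula estimation. *Annals of Applied Statistics*, 1(1):265–283, 2007.

Hoff, P. D., Niu, X., and Wellner, J. A. Information bounds for Gaussian copulas. *Bernoulli*, 20(2):604–622, 2014.

Liu, H., Han, F., Yuan, M., Lafferty, J., and Wasserman, L. High-dimensional semiparametric Gaussian copula graphical models. *Annals of Statistics*, 40(4):2293–2326, 2012.

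Moran, S., Snir, M., and Manber, U. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 32(4):938–949, 1985.

Plackett, R. L. A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360, 1954.

Rey, M. and Roth, V. Meta-Gaussian information bottleneck. *Advances in Neural Information Processing Systems*, 2012.

Rey, M., Fuchs, T. J., and Roth, V. Sparse meta-Gaussian information bottleneck. *Proceedings of the 31st International Conference on Machine Learning*, 2014.

Shamir, O., Sabato, S., and Tishby, N. Learning and generalization with the information bottleneck. *Theoretical Computer Science*, 411:2696–2711, 2010.

Singh, S. and Póczos, B. Nonparanormal information estimation. *Proceedings of the 34th International Conference on Machine Learning*, 2017. arXiv:1702.07803.

Tishby, N., Pereira, F. C., and Bialek, W. The information bottleneck method. *37th Allerton Conference on Communication, Control, and Computing*, 368–377, 1999.
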